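# Two identities yield the firing rate equations of Lorentzian QIF networks and show that their Hopf bifurcation is supercritical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pietras, Devalle, Roxin, Daffertshofer and Montbrió obtained exact firing rate equations for an infinite population of quadratic integrate-and-fire (QIF) neurons with Lorentzian currents, coupled by electrical and instantaneous chemical synapses. They showed that the Hopf bifurcation of these equations is always supercritical. Here we give a simpler proof of both parts of this result, for the same Lorentzian family of states and for all coupling strengths. Poisson's formula shows that the population evolves like one neuron with a complex voltage. No continuity equation or estimate on an arc at infinity is needed. Two differentiations then show that, at each Hopf point, the flow locally contracts an explicit weighted area. This replaces a third-order multiple-scales expansion and gives the same amplitude law. It also explains why chemical coupling cannot make the bifurcation subcritical.

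## I. Introduction

Gap junctions can synchronize large populations of neurons. Whether the resulting oscillations grow continuously from the asynchronous state or appear abruptly depends on the neuron model. Both cases occur for leaky integrate-and-fire neurons [1].

For QIF neurons the question has an exact answer. Building on the Ott–Antonsen theory [2], the Lorentzian ansatz [3] and Laing's approximate treatment of gap junctions [4], Pietras et al. [5] derived firing rate equations (FRE) with both types of synapses. They found the Hopf boundary and proved that the bifurcation is supercritical along all of it.

Their proof consists of two calculations. The first inserts the ansatz into a continuity equation and evaluates the mean fields by residues. This requires control of an arc at infinity, see note 63 of [6]. The second computes left and right critical eigenvectors, four second-order coefficients and a third-order solvability condition. We know of no other proof of supercriticality; the extension to asymmetric spikes in [6] refers back to this one.

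Here we replace each calculation by an identity. The first rests on classical ideas. Lorentzian averages are evaluations at a complex point, as in Lloyd's model [7], and Lorentzian laws are preserved by real Möbius maps and related holomorphic maps [8,9]. Möbius maps are known to explain the ansatz for identical units [10,11], with heterogeneity left to a separate closure. The invariance of a half-plane under the complex Riccati equation is also known [12]. We apply a single formula to both the initial voltage and the current, and use only bounded observables.

The second identity uses Dulac's device of weighting the divergence. The relation between the divergence and the stability of a weak focus is also established, see e.g. [13]. Our contribution is an explicit weight that makes the sign evident. It ties the criticality to the curvature of a stationary response curve. A link of this kind was recently found for a memristive oscillator by computing the Lyapunov coefficient [14].

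Section II specifies the network. Sections III and IV state the two parts of the result and explain the identities behind them. Section V discusses their scope. Complete proofs are in *Appendices A–C*.

## II. QIF neurons with electrical and chemical coupling

In the thermodynamic limit, a neuron with current $\eta$ obeys

$$
\tau\dot V=V^2+\eta+g\,(v-V)+J\tau r, \tag{1}
$$

and is reset to $-\infty$ on reaching $+\infty$. Here $\tau>0$, the electrical coupling is $g\ge0$, and the chemical coupling $J$ is any real number.

For $z$ in the open upper half-plane $\mathbb H$, let

$$
L_z(x)=\frac1\pi\,\frac{\operatorname{Im}z}{|x-z|^2}
$$

be the Lorentzian with center $\operatorname{Re}z$ and half-width $\operatorname{Im}z$. For real $z$, let $L_z$ be the point mass at $z$. The currents have density $L_{\eta_c}$, where $\eta_c=\bar\eta+i\Delta$ and $\Delta>0$.

The firing rate $r$ is the flux at infinity, and $v$ is the mean voltage. In terms of the voltage density $\rho$,

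$$
\tau r=\lim_{V\to\infty}V^2\rho(V,t),\qquad v=\mathrm{p.v.}\!\int V\rho(V,t)\,dV. \tag{2}
$$

We call the initial state *Lorentzian* if, for almost every $\eta$, the neurons with current $\eta$ have voltage law $L_{z_0(\eta)}$. Here $z_0$ is holomorphic in $\mathbb H$ with $\operatorname{Im}z_0\ge0$, and its values on the real axis are limits from above. This is the family used in [5], whose ansatz variable is $w(\eta,0)=i\,z_0(\eta^*)^*$. The star denotes complex conjugation.

## III. Firing rate model

**Theorem 1.** *Suppose that the initial state is Lorentzian and that the mean fields $r,v$ are continuous on $[0,T)$. Then, for $0<t<T$, the rate is positive, the voltage density is $L_{v+i\pi\tau r}$, and*

$$
\begin{aligned}
\tau\dot r&=\frac{\Delta}{\pi\tau}+2rv-gr,\\
\tau\dot v&=v^2+\bar\eta-(\pi\tau r)^2+J\tau r .
\end{aligned} \tag{3}
$$

*Conversely, every solution of Eqs. (3) with $r(0)>0$ arises in this way.*

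The reason is the identity

$$
\big\langle\phi(V(t))\big\rangle=\phi(z(t)). \tag{4}
$$

The brackets denote the population average, and $\phi$ is any rational function bounded on $\mathbb H$. The function $z(t)$ solves the *single-neuron* equation (1) with the complex current $\eta_c$. The FRE are the imaginary and real parts of that equation.

In [5] the limits in Eq. (2) are taken at fixed $\eta$ and then integrated over $\eta$. *Appendix A* shows that this gives the same mean fields whenever those integrals exist in the Lebesgue sense.

## IV. Analysis of the firing rate equations

### A. Onset of oscillations

Following [5], we introduce

$$
\tilde\eta=\frac{\bar\eta}{\Delta},\quad \tilde g=\frac g{\sqrt\Delta},\quad \tilde J=\frac J{\pi\sqrt\Delta},\quad
\tilde r=\frac{\pi\tau r}{\sqrt\Delta},\quad \tilde v=\frac v{\sqrt\Delta},\quad \tilde t=\frac{\sqrt\Delta\,t}{\tau}.
$$

We drop the tildes in this section and in *Appendices B* and *C*. The FRE become the vector field $X$ given by

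$$
\dot r=1+2rv-gr,\qquad \dot v=v^2+\eta-r^2+Jr \tag{5}
$$

on the half-plane $r>0$.

**Theorem 2.** *Equations (5) have a fixed point with eigenvalues $\pm i\omega$, $\omega>0$, if and only if*

$$
g>0,\qquad J<J_{\rm TB}\equiv\frac4g-\frac{g^3}{16},\qquad
\eta=\eta_H\equiv\frac4{g^2}-\frac{g^2}{16}-\frac{2J}{g}. \tag{6}
$$

*Its firing rate is $r_0=2/g$, and $\omega=2\sqrt{\eta_H+J/g}$.*

*Every such point is a nondegenerate supercritical Hopf bifurcation. More precisely, the following holds in a fixed neighborhood of the point, for sufficiently small $\mu=\eta-\eta_H$.*

*(i) If $\mu\le0$, the fixed point is asymptotically stable and there is no periodic orbit.*

*(ii) If $\mu>0$, the fixed point is unstable and there is exactly one periodic orbit. This orbit is stable, its frequency tends to $\omega/2\pi$ as $\mu\to0$, and its firing rate has half peak-to-peak amplitude*

$$
4\sqrt{\frac{\mu}{8-gJ}}+O(\mu). \tag{7}
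$$

In the original units, the boundary and the onset frequency are

$$
\Big(\frac{\bar\eta}{\Delta}\Big)_H=\frac{4\Delta}{g^2}-\frac{g^2}{16\Delta}-\frac{2J}{\pi g},
\qquad
f_H=\frac1{\pi\tau}\sqrt{\bar\eta+\frac{\Delta J}{\pi g}},
$$

as in [5].

### B. Why chemical coupling cannot change the criticality

Define

$$
u=\frac{\dot r}{2r}=v-\frac12\Big(g-\frac1r\Big),\qquad
h(r)=r^2-Jr-\frac14\Big(g-\frac1r\Big)^2. \tag{8}
$$

The fixed points are given by $u=0$ and $\eta=h(r)$. Thus $h(r)$ is the input that sustains the stationary rate $r$.

For $g>0$ and $J<J_{\rm TB}$, we measure areas in the phase plane with the weight $e^W$, where

$$
W=\beta\,\frac vr-2\ln r,\qquad \beta=\frac g{h'(r_0)}>0. \tag{9}
$$

Weighted area grows at the local rate $D=\nabla\!\cdot\!X+\dot W$. The second identity, proved in *Appendix C*, is

$$
\boxed{\,D=\frac\beta r\,\big[\mu-u^2-Q(r)\big]\,} \tag{10}
$$

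where $Q(r)=h(r)-h(r_0)-h'(r_0)(r-r_0)$ is the height of $h$ above its tangent at $r_0$.

Chemical coupling adds a linear function to $h$, so it drops out of $Q$. Moreover,

$$
h''(r_0)=2+\frac{g^4}{32}>0. \tag{11}
$$

At $\mu=0$, therefore, $D<0$ in a punctured neighborhood of the fixed point, for every $J<J_{\rm TB}$. Small areas around the critical focus shrink, so the focus attracts.

## V. Conclusion and discussion

We have recovered the exact FRE of [5], the Hopf boundary, the onset frequency, the supercriticality and the amplitude law. The proofs rest on Poisson's formula and the general planar Hopf theorem. They use no result of [5] and no formula for the first Lyapunov coefficient. No eigenvector or second-order correction is computed.

Since Theorem 2 covers every $J$, it also applies to the FRE with asymmetric spikes, which differ only by a shift of $J$ [6]. The function $h$ also gives the other local boundaries of [5], see *Appendix B*.

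Like the derivation in [5], ours concerns Lorentzian states of the infinite population. We do not prove convergence of finite networks or attraction from other initial states; for the latter see [15]. We also do not treat the global bifurcations found numerically in [5], or the $O(\mu)$ correction to the frequency, which plays no part in the criticality.

## Appendix A: Derivation of the firing rate equations

We use Poisson's formula [16]: if $F$ is bounded and holomorphic in $\mathbb H$, and $F(x)=\lim_{y\downarrow0}F(x+iy)$ for almost every real $x$, then

$$
\int F(x)L_z(x)\,dx=F(z),\qquad z\in\mathbb H. \tag{A1}
$$

**One neuron.** Regard $r(t)$ and $v(t)$ as given continuous real functions. The solution of Eq. (1) starting at $V_0$ is $\Phi_t(V_0,\eta)=p/q$, where

$$
\tau\dot p=(\eta+gv+J\tau r)\,q-gp,\qquad \tau\dot q=-p,\qquad (p,q)(0)=(V_0,1).
$$

For real data, the zeros of $q$ are simple and produce the resets.

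Now allow $V_0$ and $\eta$ to be complex. The functions $p,q$ are entire in $(V_0,\eta)$ and never vanish together. Hence $\Phi_t$ is a holomorphic map into the Riemann sphere. Moreover,

$$
\Big(\tau\frac d{dt}+g\Big)\operatorname{Im}(pq^*)=|q|^2\operatorname{Im}\eta . \tag{A2}
$$

If $\operatorname{Im}V_0\ge0$ and $\operatorname{Im}\eta\ge0$, then $\operatorname{Im}(pq^*)$ stays nonnegative, so $\Phi_t\in\mathbb H\cup\mathbb R\cup\{\infty\}$. If in addition $\operatorname{Im}\eta>0$ and $t>0$, then $\operatorname{Im}(pq^*)>0$, so $\Phi_t\in\mathbb H$.

**The population.** Put $Z(\eta)=\Phi_t(z_0(\eta),\eta)$ and $z(t)=Z(\eta_c)$. Let $\phi$ be a rational function bounded on $\mathbb H$. By the preceding step, $\phi(\Phi_t(\cdot,\eta))$ for real $\eta$, and $\phi(Z(\cdot))$, are bounded and holomorphic in $\mathbb H$. Applying Eq. (A1) first in $V_0$ and then in $\eta$ gives

$$
\big\langle\phi(V(t))\big\rangle=\int\phi(Z(\eta))\,L_{\eta_c}(\eta)\,d\eta=\phi(z(t)). \tag{A3}
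$$

When $z_0(\eta)$ is real, the average over $V_0$ is just an evaluation. This proves Eq. (4).

By Eq. (A1), the law $L_{z(t)}$ has the same averages. These averages determine the law, because the choices $\phi(V)=[(V-i)/(V+i)]^n$, $n\ge0$, give its Fourier coefficients on the circle $\mathbb R\cup\{\infty\}$. Hence $\rho(\cdot,t)=L_{z(t)}$.

Equation (2) now reads $z=v+i\pi\tau r$. By its definition, $z$ solves

$$
\tau\dot z=z^2+\bar\eta+i\Delta+g\,(v-z)+J\tau r. \tag{A4}
$$

The imaginary and real parts of this equation are the FRE (3).

Conversely, drive the neurons with a solution $(r,v)$ of the FRE, starting from the constant $z_0=v(0)+i\pi\tau r(0)$. Both $z$ and $v+i\pi\tau r$ solve Eq. (A4) with this initial value. They therefore coincide, and Eq. (2) holds. This proves Theorem 1. ∎

**Order of the limits.** The average over $V_0$ alone shows that the neurons with current $\eta$ have law $L_{Z(\eta)}$. Taking the limits in Eq. (2) at fixed $\eta$ thus defines $v+i\pi\tau r$ as $\int ZL_{\eta_c}\,d\eta$. Suppose that this integral converges absolutely. In Eq. (A3), take $\phi(V)=V/(1-i\epsilon V)$ and let $\epsilon\downarrow0$. Since $|\phi(Z)|\le|Z|$, dominated convergence shows that the integral equals $z(t)$, as before.

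## Appendix B: Linear analysis of the firing rate equations

From Eq. (8),

$$
h'=2r-J-\frac g{2r^2}+\frac1{2r^3},\qquad h''=2+\frac{gr-3/2}{r^4}. \tag{B1}
$$

At a fixed point $2v=g-1/r$, so the Jacobian of Eqs. (5) satisfies

$$
M=\begin{pmatrix}-1/r&2r\\ J-2r&g-1/r\end{pmatrix},\qquad
\operatorname{tr}M=g-\frac2r,\qquad \det M=2r\,h'(r). \tag{B2}
$$

### Hopf boundary

The eigenvalues are $\pm i\omega\neq0$ exactly when the trace vanishes and the determinant is positive. The first condition means $g>0$ and $r=r_0=2/g$. Substitution gives

$$
h(r_0)=\eta_H,\qquad h'(r_0)=J_{\rm TB}-J,\qquad
\omega^2=2r_0h'(r_0)=4\Big(\eta_H+\frac Jg\Big), \tag{B3}
$$

together with Eq. (11). This proves the first part of Theorem 2.

Since $h'(r_0)>0$, the fixed point continues smoothly in $\mu$, with $dr/d\mu=1/h'(r)$. The real part of its eigenvalues is $\alpha(\mu)=g/2-1/r$. Therefore

$$
\alpha'(0)=\frac1{r_0^2\,h'(r_0)}=\frac g{\omega^2}>0. \tag{B4}
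$$

### Other local boundaries

These are not needed for Theorem 2, but Eq. (B2) locates them too. With $\eta=h(r)$, the saddle-node condition is $h'=0$, and the cusp condition is $h'=h''=0$. The Takens–Bogdanov condition is $h'(r_0)=0$, that is, $(\eta,J)=(-J_{\rm TB}/g,\,J_{\rm TB})$. The focus-node boundary is $(g-2/r)^2=8rh'$.

## Appendix C: Supercriticality and amplitude near the Hopf bifurcation

We use the planar Hopf theorem in the following form [17, Secs. 3.4–3.5]. Let a smooth family of planar vector fields have a fixed point with eigenvalues $\lambda(\mu)$ and $\lambda(\mu)^*$, where $\lambda(0)=i\omega$, $\omega>0$, and $\alpha=\operatorname{Re}\lambda$. Then there is a smooth local complex coordinate $\zeta$ in which

$$
\dot\zeta=\lambda(\mu)\zeta+\kappa(\mu)\,\zeta|\zeta|^2+O(|\zeta|^4). \tag{C1}
$$

Suppose that $\alpha'(0)>0$ and $\ell\equiv\operatorname{Re}\kappa(0)<0$. For small $\mu\le0$, the fixed point is then asymptotically stable, and a fixed neighborhood of it contains no periodic orbit. For small $\mu>0$, that neighborhood contains exactly one. It is stable, its period tends to $2\pi/\omega$, and on it $|\zeta|=\sqrt{-\alpha'(0)\mu/\ell}+O(\mu)$.

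In view of Eq. (B4), it remains to find $\ell$. Only the existence of $\zeta$ is needed.

### The area identity

The divergence of Eqs. (5) is $\nabla\!\cdot\!X=4v-g$. Two differentiations give

$$
\nabla\!\cdot\!X-2\,\frac d{dt}\ln r=g-\frac2r=\frac{g\,(r-r_0)}r,
$$

$$
\frac d{dt}\,\frac vr=\frac{\eta-r^2+Jr-v^2+(g-1/r)\,v}{r}=\frac{\eta-h(r)-u^2}{r}.
$$

Add $\beta$ times the second line to the first. Since $g=\beta h'(r_0)$ and $\eta=h(r_0)+\mu$, the result is Eq. (10).

### Average over a small circle

Set $\mu=0$ and write $\zeta=Ae^{i\theta}$. We average $D$ over $\theta$ in two ways.

First, $D$ is the growth rate of the area element $e^Wdr\,dv$, so it can be computed in any coordinates. In the $\zeta$-plane this element is $e^{\widehat W}d^2\zeta$, with $\widehat W$ smooth. The field (C1) has divergence $4\ell A^2+O(A^3)$, and it differs from the rotation $i\omega\zeta$ by $O(A^3)$. Hence

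$$
D=4\ell A^2+\omega\,\partial_\theta\widehat W+O(A^3).
$$

The middle term has zero mean, so

$$
\langle D\rangle_\theta=4\ell A^2+O(A^3). \tag{C2}
$$

Second, multiplying $\zeta$ by a nonzero constant preserves the form (C1). We may therefore choose $\zeta$ from the start so that $r-r_0=\operatorname{Re}\zeta+O(A^2)$. Then

$$
u=\frac{\dot r}{2r}=-\frac{\omega A}{2r_0}\sin\theta+O(A^2),\qquad
Q=\frac12h''(r_0)A^2\cos^2\theta+O(A^3).
$$

Since $\beta/r_0=2g/\omega^2$, Eq. (10) gives

$$
\langle D\rangle_\theta=-\frac{g}{4\omega^2}\Big[\frac{\omega^2}{r_0^2}+2h''(r_0)\Big]A^2+O(A^3). \tag{C3}
$$

Both terms in the bracket are positive, by Eq. (11). Comparison with Eq. (C2) gives $\ell<0$, so the bifurcation is nondegenerate and supercritical.

For the amplitude, Eqs. (B3) and (11) show that the bracket equals

$$
\Big(4-\frac{g^4}{16}-gJ\Big)+\Big(4+\frac{g^4}{16}\Big)=8-gJ.
$$

Therefore

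$$
\ell=-\frac{g\,(8-gJ)}{16\,\omega^2},\qquad -\frac{\alpha'(0)}{\ell}=\frac{16}{8-gJ}. \tag{C4}
$$

This gives Eq. (7) and completes the proof of Theorem 2. ∎

For comparison, the amplitude variable of [5] corresponds to $g|\zeta|/8$. In that normalization the real coefficients of the amplitude equation are

$$
a=\alpha'(0)=\frac{4g^3}{64-g^4-16gJ},\qquad
c=-\frac{64\,\ell}{g^2}=\frac{16g\,(8-gJ)}{64-g^4-16gJ},
$$

in agreement with Appendix D of [5]. The quantity $r_A$ given there is the coefficient of $e^{i\omega t}$, which is half of the amplitude (7).
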